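# Consistency of Random Forests for Repairable Systems with Continuous Covariates: Unweighted Splits and a Cascade of Two-Thirds Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

The RF-R algorithm of Liu and Pan (2019) estimates the Mean Cumulative Function (MCF) of a repairable system from its covariates. Its consistency is known for a finite covariate space, with the error averaged over the fleet before the absolute value is taken. This paper proves consistency of the covariate-specific MCF for continuous covariates, allowing censoring to depend on them. The trees use bootstrap samples and the unweighted $L^2$ splitting rule, with no balance constraint and no sample splitting. For a class of models with $s$ relevant covariates, which contains the log-linear Poisson model, we also find the exact critical exponent of the terminal node size. It is $(2/3)^{s-1}$ if all covariates are offered at every node, and $(2/3)^s$ otherwise. Above this exponent the forest is inconsistent, whatever the number of trees. The proof relates successive splits to the concave majorant of a random walk.

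**Key words:** *Recurrence Data, Random Forests, Mean Cumulative Function, End Cuts, Concave Majorant.*

## 1 Introduction

Fleets of repairable systems are usually described by continuous attributes such as location, size and nominal load. A forest is fitted to learn how reliability changes with these attributes, so its theory should cover the reliability of an individual system. We begin with an example that shows what is missing.

### 1.1 Motivating Example and Challenges

In DATASET B of Liu and Pan (2019), each system has ten covariates in $[0,1]$ and fails according to a Poisson process with rate
$$\exp(0.01+2x_1+0.5x_2).$$
Their Proposition 1 treats covariates with finitely many values. It states that $\mathbb E_X\widehat{\mathrm{MCF}}^{(*)}(t;X)$ converges to $\mathbb E_X\mathrm{MCF}(t;X)$ uniformly in $t$. Three difficulties arise in obtaining a guarantee for the example itself.

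- (*Continuous Covariates*) On a finite space, a large tree eventually isolates every covariate value. On a cube, the splitting rule decides whether terminal nodes become small in the relevant directions.
- (*End Cuts*) The $L^2$ rule compares two daughter estimates without weighting them by sample size. It therefore favors thin slabs. A slab may contain too few systems to be split again while remaining long in every other direction.
- (*Cancellation*) Errors of opposite signs cancel in the fleet average. That average can converge even when the forest is inconsistent.

### 1.2 Overview and Literature Review

We show that, in a node of $\nu$ systems on which the MCF still varies, a typical system passes to a daughter of size at least about $\nu^{2/3}$. Paying this price once for each relevant covariate leads to the exponents in the abstract.

The finite-space argument is due to Ishwaran and Kogalur (2010). Bladt and Lemvig (2026) extended it to multi-state processes and added a functional limit theorem, again for finitely many covariate values. For survival data with continuous covariates, Cui et al. (2022) proved consistency with balanced random splits, and with a modified greedy rule under a signal-strength condition. They also identified the censoring-weighted node target whose recurrent-event version appears in (2). Uniform concentration over nodes, as in our Lemma 1, goes back to that paper and to Wager and Walther (2015).

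For the size-weighted CART criterion in regression, consistency is known for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under sufficient impurity decrease (Chi et al., 2022). The closest result is that of Elie-Dit-Cosaque and Maume-Deschamps (2022), who treat bootstrap CART forests with leaves of size $\sqrt n$ times a power of $\log n$. Our condition (A4) is the analogue of their ♠-class. These arguments rely on the fact that a high CART score reduces the approximation error. A high unweighted score need not do so, because it can be attained by removing a negligible slab.

The preference for end cuts is discussed by Breiman et al. (1984), Ishwaran (2015) and Cattaneo et al. (2022). The scale $\nu^{2/3}$ is familiar from isotonic regression (Meyer and Woodroofe, 2000). We use Sparre Andersen's (1954) theorem on concave majorants, as stated in Abramson and Pitman (2010). The new step is to control the splits of a greedy tree by such majorants while several faces of a node are being cut in turn.

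Section 2 gives the setting and the results. Section 3 covers distributed data, and Section 4 verifies the assumptions in examples. All proofs are in the Appendix.

## 2 The RF-R Algorithm with Continuous Covariates

### 2.1 Overview

A system has covariates $X\in[0,1]^p$, a failure counting process $\Lambda$ and a censoring time $C$. The dimension $p$ and a horizon $\tau<\infty$ are fixed. We observe $n$ independent copies of $(X,Z)$, where
$$Z=(Y,N),\qquad Y(t)=I\{C\ge t\},\qquad N(t)=\Lambda(t\wedge C),\qquad 0\le t\le\tau .$$
The target is
$$\mathrm{MCF}(t;x)=\mathbb E[\Lambda(t)\mid X=x]=\int_0^t v(u;x)\,du .$$
The norms of $L^2[0,\tau]$ and $L^\infty[0,\tau]$ are written $\|\cdot\|$ and $\|\cdot\|_\infty$.

Let $w_i$ be the multiplicity of system $i$ in a bootstrap sample. The nonparametric estimate on a box $A$ is
$$\widehat M_A(t)=\int_0^t\frac{\sum_{X_i\in A}w_i\,dN_i(u)}{\sum_{X_i\in A}w_iY_i(u)},\qquad 0/0=0. \tag{1}$$

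**Algorithm 1 (RF-R with the $L^2$ rule).**

1. Draw $B$ bootstrap samples of size $n$.
2. Grow a tree on each sample. At each node, offer $m$ of the $p$ covariates, chosen uniformly at random. A cut into daughters $A^-,A^+$ is *admissible* if each contains at least $d_0$ distinct sampled systems with $N_i(\tau)\ge1$. Among the admissible cuts along offered covariates, maximize the *score* $\|\widehat M_{A^-}-\widehat M_{A^+}\|$. Stop when there is no such cut.
3. Let $\widehat{\mathrm{MCF}}^{(*)}(t;x)$ be the average of (1) over the $B$ terminal nodes containing $x$.

Ties, including the position of a threshold between adjacent observations, may be resolved by any fixed measurable rule.

### 2.2 Technical Details

#### 2.2.1 The Population MCF of a Node

Let $Q_x$ be the law of $Z$ given $X=x$, and $Q_A$ its law given $X\in A$. Let $F_A(t)$ and $G_A(t)$ be the means of $N(t)$ and $Y(t)$ under $Q_A$. Define
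$$M_A(t)=\int_0^t\frac{dF_A(u)}{G_A(u)}. \tag{2}$$
The *population score* of a cut is $\|M_{A^-}-M_{A^+}\|$.

When $X$ has a positive continuous density $f$, we also allow boxes with some sides of length zero. For these, $Q_A$ is the $f$-weighted average of $Q_x$ over the remaining sides. Under (A1) below, a single point has $M_x=\mathrm{MCF}(\cdot;x)$.

#### 2.2.2 Assumptions

Write $\operatorname{dist}(Q,Q')=\int(1+N(\tau))\,d|Q-Q'|$. The following conditions involve a constant $c_0>0$ and hold for all $x,x'$.

- **(A1)** (*Sampling*) $\Lambda$ and $C$ are independent given $X$. Moreover $\mathbb P(C\ge\tau\mid x)\ge c_0$, $\mathbb P(N(\tau)\ge1\mid x)\ge c_0$ and $\mathbb E[e^{c_0\Lambda(\tau)}\mid x]\le1/c_0$.
- **(A2)** (*Smoothness*) $X$ has a density $f\ge c_0$ on the cube. There is a set $J$ of $s\ge1$ *relevant* coordinates with
$$|f(x)-f(x')|+\operatorname{dist}(Q_x,Q_{x'})\le c_0^{-1}\max_{j\in J}|x_j-x_j'|.$$
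- **(A3)** (*Noise*) $\operatorname{Var}(\int_0^\tau\phi\,d\Lambda\mid x)\ge c_0\|\phi\|^2$ for every bounded measurable $\phi$.
- **(A4)** (*Visibility*) Every closed box, degenerate or not, on which $x\mapsto M_x$ is nonconstant has a cut with positive population score.

Condition (A4) excludes variation that is hidden from every single cut. It imposes no lower bound on the score.

A **curved proportional model** is the following special case. The covariate $X$ is uniform, and $C$ is independent of $(X,\Lambda)$ with $\mathbb P(C\ge\tau)>0$. Given $X=x$, the process $\Lambda$ is Poisson with rate $v_0(t)g(x)$, where $v_0$ is bounded away from zero and infinity. The function $g$ is positive, is $C^2$, and depends only on $x_J$. For each $j\in J$, neither $\partial_jg$ nor $\partial_j^2g$ has a zero on the cube. The log-linear choice $g(x)=\exp(\sum_{j\in J}\beta_jx_j)$, with all $\beta_j\ne0$, is an example.

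### 2.3 Theoretical Results

Throughout, $m$ is fixed, $B=B_n\ge1$ is arbitrary, and
$$d_0\le n,\qquad \frac{\log d_0}{\log\log n}\to\infty. \tag{3}$$
For a new system with covariate $X$, define the risk
$$\mathcal R_n=\mathbb E\sup_{t\le\tau}\Big|\widehat{\mathrm{MCF}}^{(*)}(t;X)-\mathrm{MCF}(t;X)\Big|.$$
Convergence of $\mathcal R_n$ to zero implies the fleet-average convergence considered by Liu and Pan. Put
$$\kappa=\begin{cases}(2/3)^{s-1},&m=p,\\ (2/3)^s,&m<p,\end{cases}
\qquad
\kappa_0=\begin{cases}\kappa,&m=p,\\ 3\kappa/(5-3\kappa),&m<p.\end{cases}$$

**Proposition 1 (uniform consistency).** *Assume (A1)–(A4) and (3). If $\limsup\log d_0/\log n<\kappa_0$, then $\mathcal R_n\to0$.*

The exponent decreases with the number of relevant covariates. The next result shows that this is a property of the algorithm.

**Proposition 2 (exact exponent).** *In every curved proportional model, under (3):*

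*(a) if $\limsup\log d_0/\log n<\kappa$, then $\mathcal R_n\to0$;*

*(b) if $\liminf\log d_0/\log n>\kappa$, then $\liminf\mathcal R_n>0$.*

Hence the exponent in Proposition 1 is best possible when $m=p$ or $s=1$. In the remaining cases it is at least $3/5$ of the best possible exponent.

The fleet average does not detect this transition. It converges under much weaker conditions.

**Proposition 3 (fleet average).** *Let $X$ have any distribution on $[0,1]^p$. Assume (A1) and (3), and let $C$ be independent of $(X,\Lambda)$. For some constant $K$ and all large $n$,*
$$\mathbb E\sup_{t\le\tau}\Big|\mathbb E_X\widehat{\mathrm{MCF}}^{(*)}(t;X)-\mathbb E_X\mathrm{MCF}(t;X)\Big|\le\frac{(\log n)^K}{\sqrt{d_0}}.$$

The proofs are given in the Appendix.

## 3 Extension to Distributed Data

Two further features of the original algorithm can be accommodated.

First, suppose that systems are assigned independently and uniformly to a fixed number $W$ of workers. Each worker bootstraps its own data, and the node estimate is the average of the $W$ local estimates. Propositions 1–3 continue to hold, with $d_0$ counted across workers.

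Second, Liu and Pan end the integral defining the score at the last failure time in the parent node. The propositions hold for that choice too, provided the conditional probability of an observed failure in $(\tau-y,\tau]$ is at least a constant multiple of $y$. This is true for Poisson rates bounded away from zero. Both extensions are justified in Section A.6.

## 4 Examples

### 4.1 Models Satisfying the Assumptions

Let $X$ be uniform and let $\Lambda$ be conditionally Poisson and conditionally independent of $C$. Suppose that its rate is bounded away from zero and infinity and is a Lipschitz function of $x_J$, uniformly in $t$. Suppose also that the censoring law is a Lipschitz function of $x_J$ in total variation, with $\mathbb P(C\ge\tau\mid x)$ bounded below.

Then (A1) is immediate. Condition (A2) follows by obtaining the two failure processes as thinnings of one Poisson process. The variance in (A3) equals $\int\phi^2v$. Condition (A4) holds in each of the following cases.

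- (*Additive or product effects*) The censoring time is independent of $X$, and $\mathrm{MCF}(t;x)$ is a sum, or a product of positive factors, of functions of $(t,x_j)$. If all cuts along $j$ have score zero, the mean of the $j$th component over an initial segment of the side does not depend on that segment. The component is therefore constant on the side.
- (*Monotone effects with dependent censoring*) The rate is monotone in each $x_j$, in a direction depending only on $j$, and $\mathbb P(C\ge t\mid x)=\prod_jG_j(t,x_j)$. Then $dM_A/dt$ is the mean of $v(t;\cdot)$ under a product law on $A$. If $M_x$ is nonconstant on $A$, then $M_x(\tau)$ varies along some segment in a direction $j$, and by continuity along nearby parallel segments. Bisect $A$ along $j$. The two product laws differ only in their $j$th factors. Thus $M_{A^+}(\tau)-M_{A^-}(\tau)$ is an integral, with positive weights, of rate differences of one sign, and it is nonzero.

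In particular, curved proportional models satisfy (A1)–(A4).

### 4.2 The Motivating Example Revisited

With uniform covariates and independent censoring, the model of DATASET B is curved proportional, with $p=10$ and $s=2$. The critical node size is $n^{2/3}$ for $m=10$, and $n^{4/9}$ for the customary choice $m=3$. Thus $d_0=\lceil\sqrt n\,\rceil$ gives a consistent forest for $m=10$ and an inconsistent one for $m=3$. If a third coefficient is nonzero, this node size fails for every $m$. The fleet average converges in all of these cases.

## 5 Conclusions

RF-R with its unweighted $L^2$ rule consistently estimates the covariate-specific MCF on a continuous covariate space. Its terminal nodes must, however, be much smaller than the familiar condition $d_0=o(n)$ suggests.

The results require $d_0$ to grow as in (3), and they do not cover the log-rank rule or dynamic covariates. For $m<p$ and $s\ge2$, it remains open whether $\kappa_0$ can be raised to $\kappa$ over the whole class (A1)–(A4).

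## Appendix: Proof of Propositions 1–3

### A.1 Conventions and Concentration

We study one tree, write $k=d_0$, and take $n$ large. The *size* of a set is $\nu(A)=n\mathbb P(X\in A)$.

Constants $c,K$, and those implicit in $\lesssim$, may depend on the model and on the fixed numbers $\varepsilon,\gamma$ introduced below. The symbol $\ell$ denotes a quantity $K(\log n)^K$ that may change from line to line. By (3), $\ell=o(k^\beta)$ for every $\beta>0$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$. Let $\Omega_n$ be the intersection of the w.o.p. events used below. Since $\widehat M_A(\tau)\le\sum_iN_i(\tau)$, Cauchy–Schwarz shows that $\Omega_n^c$ contributes $O(1/n)$ to all expected errors.

Events about the data may be checked with a Poisson$(n)$ number of systems and independent Poisson$(1)$ weights. Conditioning both the number of systems and their total weight to equal $n$ recovers the bootstrap. The conditioning event has probability at least $c/n$, so w.o.p. statements transfer.

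A *grid box* has endpoints in $n^{-1}\mathbb Z$. There are polynomially many grid boxes. The smallest one containing $A$ is denoted by $A^\circ$.

Define
$$\psi_A(Z)(t)=\int_0^t\frac{dN-Y\,dM_A}{G_A}.$$
It has mean zero under $Q_A$. Since $G_A\ge c_0$, formula (2) gives
$$\operatorname{dist}(Q_A,Q_{A'})\le\rho\ \Longrightarrow\
\|M_A-M_{A'}\|_\infty\lesssim\rho,\quad
\|\psi_A(Z)-\psi_{A'}(Z)\|_\infty\lesssim\rho(1+N(\tau)). \tag{4}$$
Indeed, the first bound holds in total variation and implies the second. If $A'\subset A$, then $\operatorname{dist}(Q_A,Q_{A'})\lesssim\nu(A\setminus A')/\nu(A)$.

**Lemma 1.** *Assume (A1), and let $X$ have bounded marginal densities. There is a constant $K_1\ge1$ such that the following hold w.o.p.*

*(i) All $w_i$ and $N_i(\tau)$ are at most $\ell$. Every box $A$ contains at most $2\nu(A)+\ell$ systems. Every box of size at least $K_1k$ contains $k$ distinct sampled systems with a failure. Consequently, nodes have size at least $k/3$, and terminal nodes have size at most $2K_1k$.*

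*(ii) For every box with $\nu=\nu(A)\ge k/3$,*
$$\|\widehat M_A-M_A\|_\infty\le\frac{\ell}{\sqrt\nu},\qquad
\Big\|\widehat M_A-M_A-\frac1\nu\sum_{X_i\in A}w_i\psi_A(Z_i)\Big\|_\infty\le\frac{\ell}{\nu}. \tag{5}$$

*Proof.* For grid boxes, (i) follows from exponential tails and Poisson concentration. The set $A^\circ\setminus A$ lies in $2p$ grid strips of width $1/n$. Each strip has size $O(1)$ and w.o.p. contains at most $\ell$ systems. This extends (i) to all boxes.

For (ii), fix a grid box and omit the subscript $A$. Condition on its number $r$ of systems, including those with weight zero. W.o.p., $|r-\nu|\le\ell\sqrt\nu$. Put
$$\widehat G=r^{-1}\sum w_iY_i,\qquad dU=r^{-1}\sum w_i(dN_i-Y_i\,dM).$$
For martingale differences $D_i$ and $q\ge2$, the Burkholder and Minkowski inequalities give
$$\Big\|\sum D_i\Big\|_{L^q}\le Kq\Big(\sum\|D_i\|_{L^q}^2\Big)^{1/2}. \tag{6}$$
The variables $w_i$ and $N_i(\tau)$ have $L^q$ norms $O(q)$. Take $q=\log^2n$ and apply Markov's inequality. At any fixed $t$, both $\widehat G(t)-G(t)$ and $\int_0^t dU/G$ are $O(\ell/\sqrt\nu)$ w.o.p. Monotonicity and a grid of quantiles of $G$, including one-sided limits, make the first bound uniform in $t$.

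The remainder satisfies
$$\widehat M(t)-M(t)-\int_0^t\frac{dU}{G}
=-\int_0^t\frac{\widehat G-G}{G^2}\,dU+\int_0^t\frac{(\widehat G-G)^2}{G^2\widehat G}\,dU.$$
The last term is $O(\ell/\nu)$, because $U$ has variation at most $\ell$. The other term is $r^{-2}$ times a double sum over systems. Its diagonal contributes $O(\ell/r)$. Off the diagonal, its kernel is centered in each argument. Two applications of (6) to each triangular half bound that part by $\ell/r$ w.o.p.

Apply these bounds at $O(n)$ times between which $M$ increases by at most $1/n$. W.o.p. each intervening interval contains at most $\ell$ failures, so $U$ has variation at most $\ell/\nu$ there. The bounds are therefore uniform in $t$. Replacing $r^{-1}$ by $\nu^{-1}$ in the linear term costs $O(\ell/\nu)$.

Finally, by (4) and the strip bound, passing from $A^\circ$ to $A$ changes every term in (5) by $O(\ell/\nu)$. ∎

Assume (A1)–(A4) through Section A.5. The next lemma shows that a cut along an irrelevant or very short side removes few systems.

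**Lemma 2.** *There is a constant $K_2$ such that, with $\eta=k^{-1/2}(\log n)^{-K_2}$, the following holds w.o.p. If a node is cut along an irrelevant coordinate, or along a side shorter than $\eta$, its smaller daughter has size at most $k\ell$.*

*Proof.* Let $A$ be the node and $j$ the coordinate. We may assume $\nu(A)\ge k(\log n)^{K_3}$, with $K_3$ as large as needed. By (A2), every slab $S$ of $A$ in direction $j$ has $\operatorname{dist}(Q_S,Q_A)\lesssim\eta$.

Put $r=\lceil\log^2n\rceil$. Let $\emptyset=S_0\subset S_1\subset\dots\subset S_r$ be the lower slabs of $A^\circ$ with $\nu(S_l)=2lK_1k$. For a fixed grid box, the sums of $w_i\int_0^\tau\psi_{A^\circ}(Z_i)\,dt$ over the sets $S_l\setminus S_{l-1}$ are independent compound Poisson variables. Conditioning on $X$ and on $C\ge\tau$, (A3) shows that each has variance at least $ck$. Their jumps have bounded third moments.

By Berry–Esseen, each sum exceeds $c\sqrt k$ in absolute value with probability at least $1/2$, whatever its mean. So w.o.p., for every grid box and coordinate, the sum over some $S_l$ exceeds $c\sqrt k/2$ in absolute value.

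The cut that removes $S_l\cap A$ is admissible. By (4) and (5), its score is at least
$$\frac{c}{r\sqrt k}-\ell\big(\eta+k^{-1}+\nu(A)^{-1/2}\big)\ge\frac{c}{2r\sqrt k}$$
for large $K_2,K_3$. A cut along $j$ whose smaller daughter has size $q$ scores at most $K\eta+\ell q^{-1/2}$. Optimality gives $q\le k\ell$. ∎

### A.2 Points Close to a Concave Majorant

Let $V$ be a compound Poisson process with unit rate and jumps $\xi$ satisfying
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\ge c,\qquad\mathbb Ee^{c|\xi|^{1/2}}\le K. \tag{7}$$
By (6) and a union bound, w.o.p.,
$$|V(u')-V(u)|\le\ell(1+|u'-u|)^{1/2}\qquad(0\le u,u'\le n). \tag{8}$$
Call $u\in I$ an *$h$-contact point* of an interval $I$ if some affine function $L$ satisfies $L\ge V$ on $I$ and $L(u)\le V(u)+h$.

**Lemma 3.** *W.o.p., uniformly over laws satisfying (7), for every interval $I\subset[0,n]$ and every $h\ge1$, the $h$-contact points of $I$ can be covered by $\ell$ intervals of length $h^2$.*

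*Proof.* Add to $V(i)$, at integer times, an independent centered Gaussian walk with step variance $n^{-2}$. The resulting walk $V_i$ has continuous increments and w.o.p. differs from $V(i)$ by at most one for $i\le n$. Put $r=\lceil\log^2n\rceil$.

Sparre Andersen's theorem concerns a walk of $q$ independent, identically distributed continuous increments. It states that the number of linear pieces of its least concave majorant is distributed as a sum of independent Bernoulli$(1/i)$ variables, $1\le i\le q$. The mean of $2$ raised to this sum is $q+1$. Hence w.o.p. the majorant has at most $r$ pieces on every integer interval in $[0,n]$.

Fix a slope $\theta\le0$, an integer $h\in[\log n,n]$ and an index $i_0$. Put $V_i'=V_i-\theta i$, and define
$$\sigma_0=i_0,\qquad\sigma_{l+1}=\min\{i\ge\sigma_l+h^2:V'_i\ge V'_{i_0}-h\}.$$
By Berry–Esseen, an increment of $V'$ over $h^2$ steps exceeds $2h$ with probability at least $c$. The strong Markov property gives
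$$\mathbb P\big(\sigma_r<\infty,\ V'_{\sigma_l+h^2}-V'_{\sigma_l}\le2h\text{ for all }l<r\big)\le(1-c)^r.$$
Exclude these events for all $i_0\le n$, all such $h$, and all $\theta\in n^{-2}\mathbb Z\cap[-n,0]$.

Now let $i_0$ be the first index of an integer interval at which $V'$ is within $h$ of its maximum on that interval. Then $V'\le V'_{i_0}+h$ throughout the interval, so $\sigma_r$ cannot belong to it. All indices within $h$ of the maximum therefore lie in the $r$ intervals $[\sigma_l,\sigma_l+h^2)$, $l<r$. Time reversal gives the same conclusion for positive slopes.

Finally, let $u$ be an $h$-contact point at distance more than one from the ends of $I$. We may assume $h\le\sqrt n$. By (8), all slopes of the discrete majorant on $I$ are $O(\ell)$, and $V_{\lfloor u\rfloor}$ lies within $h+\ell$ of this majorant. Round the slope of the piece above $\lfloor u\rfloor$ to the grid, obtaining $\theta$. Then $V_i-\theta i$ is within $h+\ell$ of its maximum at $i=\lfloor u\rfloor$.

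There are at most $r$ such slopes. Each contributes at most $r$ intervals of length $(h+\ell)^2$, which proves the lemma. ∎

### A.3 Counting the Cuts

Fix $\varepsilon,\gamma>0$. Call a box *rough* if $\sup_{x,x'\in A}\|M_x-M_{x'}\|_\infty\ge\varepsilon$. A rough box has a relevant side of length at least $c\varepsilon$, and all ancestors of a rough node are rough.

The closed rough boxes form a compact set. For a fixed coordinate and a fixed relative cut position in $(0,1)$, the population score is continuous in the box. By (A4) and a finite subcover, there is $\delta>0$ such that every rough box has a *detecting cut*: a cut at a relative position in $[\delta,1-\delta]$ with population score at least $\delta$. Designate the least coordinate that admits such a cut.

**Lemma 4.** *W.o.p., every chain of successive rough nodes $A_0\supset A_1\supset\dots\supset A_r$ with*
$$\nu(A_0\setminus A_r)\le\nu(A_0)^{2/3}$$
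*has $r\le n^\gamma$.*

*Proof.* Put $A=A_0^\circ$, $\nu=\nu(A)$ and $\rho=\nu^{-1/3}$. Each cut removes size at least $k/3$, so we may assume
$$k\le\nu^{2/3}n^{-\gamma/2}. \tag{9}$$

*Step 1: reduction to one face.* Each cut in the chain removes a slab $S$ near one of the $2p$ faces $\Phi$ of $A$. Throughout the chain, each face moves by a fraction $O(\rho)$ of the corresponding side. By (A2),
$$\operatorname{dist}(Q_S,Q_\Phi)+\operatorname{dist}(Q_{A_i\setminus S},Q_A)\lesssim\rho. \tag{10}$$
Put $\Delta=M_\Phi-M_A$, and call $\Phi$ *strong* if $\|\Delta\|\ge\delta/2$.

By (9), detecting cuts are admissible along the chain. If the designated coordinate is offered, (5) and (10) force the chosen cut to occur at a strong face. Given the past, this coordinate is offered with probability at least $1/p$.

The chain always follows the larger daughter, and the tree has at most $2n$ possible starting nodes. So w.o.p. no such chain misses its designated coordinates $\lceil\log^2n\rceil$ times in succession. It suffices to bound the number of cuts at one strong face by $\ell n^{\gamma/4}$.

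*Step 2: a random walk approximates the score.* Fix a grid box $A$ and a strong face $\Phi$. A union bound will cover all choices, so the adaptivity of the chain causes no difficulty.

Measure the distance from $\Phi$ in units scaled by $n\int_\Phi f$, and call this coordinate $u$. All cuts at this face occur in $[0,T]$, where $T=K\nu^{2/3}$.

In this range, the triples $(u,w,Z)$ of systems in $A$ form a Poisson process with intensity $du\otimes\mathrm{Poisson}(1)\otimes\mu_u$, where $\operatorname{dist}(\mu_u,Q_\Phi)\lesssim\rho$. Couple it with the process having $Q_\Phi$ in place of $\mu_u$, by sharing the common part of the two intensities. Unmatched points occur at rate $O(\rho)$. W.o.p., every interval of length $q$ contains at most $\ell(1+\rho q)$ of them.

Let $V$ be the cumulative sum, in the homogeneous process, of the marks
$$\xi=w\,\langle\Delta,\psi_\Phi(Z)\rangle/\|\Delta\|.$$
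These are centered, satisfy the tail condition in (7), and w.o.p. are all $O(\ell)$.

To check the variance condition, put $\widetilde\Delta(t)=\int_t^\tau\Delta$. The function $\Delta$ has bounded variation and $\Delta(0)=0$, so
$$\|\Delta\|^2=\int\widetilde\Delta\,d\Delta\lesssim\|\widetilde\Delta\|_\infty.$$
Since $\widetilde\Delta$ is uniformly Lipschitz, $\|\widetilde\Delta\|\ge c$. Conditioning on $X$ and on $C\ge\tau$, and applying (A3) to $\widetilde\Delta/G_\Phi$, gives $\mathbb E\xi^2\ge c$.

Consider a node of the chain whose current face is at $u$. Cut it at $u'\le T$, removing a slab $S$ of size at least $k/3$, and put $q=u'-u$. We claim that
$$\text{score}=\|\Delta\|+\frac{V(u')-V(u)}{q}+O\big(\ell(q^{-1}+\rho)\big). \tag{11}$$

Bound (10) holds for this cut as well, and $\nu(S)=q(1+O(\rho))$. The part of $A$ between $u$ and $u'$ that lies outside $S$ is a union of at most $2p$ boxes of total size $O(\rho q)$. It contains at most $\ell(1+\rho q)$ systems.

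Write the difference of the two daughter estimates as $\Delta+E$. Equations (4), (5), (10) and the coupling give
$$\|E\|\le\ell(q^{-1/2}+\rho),\qquad
\frac{\langle\Delta,E\rangle}{\|\Delta\|}=\frac{V(u')-V(u)}q+O\big(\ell(q^{-1}+\rho)\big).$$
Now (11) follows from
$$0\le\|\Delta+E\|-\|\Delta\|-\frac{\langle\Delta,E\rangle}{\|\Delta\|}\le\frac{\|E\|^2}{2\|\Delta\|}.$$

*Step 3: cut positions are contact points.* Let $u_0<u_1<\cdots$ be the successive positions of this face. Their gaps are at least $k/4$.

When the face is moved from $u_i$ to $u_{i+1}$, every position in $[u_i+2K_1k,T]$ is admissible. By optimality and (11), for a suitable fixed power $b_1$ of $\log n$, the line
$$L_i(u)=V(u_i)+b_1+\Big(\frac{V(u_{i+1})-V(u_i)+b_1}{u_{i+1}-u_i}+2b_1\rho\Big)(u-u_i)$$
lies above $V$ on that interval. On the remaining initial segment, use (8), which also shows that the slope is at least $-\ell/\sqrt k$. With $\zeta=\ell\sqrt k$, we obtain
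$$L_i(u_i)\ge V(u_i),\qquad L_i\ge V-\zeta\ \text{ on }[u_i,T]. \tag{12}$$
Also $L_i(u_{i+1})=V(u_{i+1})+e_i$, where $e_i=2b_1(1+\rho(u_{i+1}-u_i))$.

We claim that for every $j>i$ there is a line $L$ satisfying (12) at index $i$, with
$$L(u_j)\le V(u_j)+e_i+\dots+e_{j-1}.$$
Use backward induction on $i$, starting with $L_{j-1}$. Let $L'$ be the line for index $i+1$. At $u_{i+1}$ we have $L'+e_i\ge L_i$.

- If the slope of $L'$ is at most that of $L_i$, then $L'+e_i\ge L_i$ to the left of $u_{i+1}$. Take $L=L'+e_i$.
- Otherwise, $L_i\le L'+e_i$ to the right of $u_{i+1}$. Take $L=L_i$.

This proves the claim. Note that the error $\zeta$ does not accumulate.

*Step 4: induction over scales.* Let $R(q)$ be the largest number of positions $u_i$ in an interval of length $q$. Suppose that $r'$ consecutive positions, beginning with $u_i$, lie in such an interval. By Step 3, all but the first are contact points of $[u_i,T]$ with tolerance $\ell(\sqrt k+r'+\rho q)$. Lemma 3 gives, for a fixed power $b$ of $\log n$,
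$$r'\le b\,R\big(b^2(\sqrt k+r'+\rho q)^2\big). \tag{13}$$

Set
$$q_0=9b^2k,\qquad q_\infty=(3b\rho)^{-2},\qquad q_{l+1}=\sqrt{q_lq_\infty}.$$
By (9), this sequence increases. The lower bound on the gaps gives $R(q_0)\le\ell$.

For each fixed $l$, we have $R(q_{l+1})\le bR(q_l)$. Otherwise, take $r'=\lfloor bR(q_l)\rfloor+1$ and $q=q_{l+1}$. By induction, $r'\le\ell\le\sqrt k$. Hence
$$b(\sqrt k+r'+\rho q_{l+1})\le\tfrac23\sqrt{q_0}+\tfrac13\sqrt{q_l}\le\sqrt{q_l},$$
contradicting (13).

Choose a fixed $l$ with $2^{-l}\le\gamma/4$. Then $R(q_l)\le\ell$ and
$$T/q_l\le\ell(q_\infty/q_0)^{2^{-l}}\le\ell n^{\gamma/4}.$$
Thus $R(T)\le\ell n^{\gamma/4}$, as required. ∎

For an internal node $A$, let $\pi(A)$ be the size of its smaller daughter divided by $\nu(A)$. Call its cut *thin* if $A$ is rough and $\pi(A)\le\nu(A)^{-1/3}n^{-2\gamma}$. Call $x$ *regular* if its path never enters the smaller daughter of a thin cut.

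**Lemma 5.** *On $\Omega_n$, the sum of $\pi(A)$ over the thin cuts on any path is $O(n^{-\gamma}\log n)$. The irregular points have $X$-probability $O(n^{-\gamma}\log n)$.*

*Proof.* Divide the rough nodes of a path, starting from the root, into maximal chains of the kind in Lemma 4. A chain starting at size $\nu$ contributes $O(n^{-\gamma}\nu^{-1/3})$ to the sum. Between its start and the start of the next chain, the logarithm of the size falls by at least $\nu^{-1/3}$. The values $\nu^{-1/3}$ therefore sum to at most $1+\log n$. This proves the first statement.

The probability in the second statement is at most $\sum_{A\text{ thin}}\mathbb P(X\in A)\pi(A)$. This is the mean, over $X$, of the path sum just bounded. ∎

### A.4 Consistency

In a curved proportional model, reflect coordinates so that $\partial_jg$ and $\partial_j^2g$ have the same sign for each $j\in J$. In these models the cuts also obey an upper bound.

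**Lemma 6.** *In a curved proportional model, suppose that a node $A$ is cut along a relevant side $[0,y_0]$ with $y_0\ge\varepsilon$. On $\Omega_n$, its upper daughter satisfies*
$$\nu(A^+)\le Kk+\ell\,\nu(A)^{2/3}.$$

*Proof.* Let $\phi(y)$ be the mean of $g$ over the cross-section at $y$. Changing its sign if necessary, we have $\phi'>0$ and $\phi''\ge c$. The population score at threshold $y$ is a fixed positive multiple of
$$D(y)=\int_0^1\big[\phi((1-z)y+zy_0)-\phi((1-z)y)\big]\,dz.$$
Differentiation gives $D'(y)\ge cy_0$.

Put $\nu=\nu(A)$ and $z=\nu(A^+)/\nu$. If $z\nu\ge2K_1k$, the cut with upper fraction $z/2$ is admissible and has population score larger by at least $cz$. Optimality and (5) imply
$$z\le\ell\big(\min(z,1-z)\,\nu\big)^{-1/2}.$$
The right side is at most $\ell/\sqrt k=o(1)$, so $z\le1/2$. It follows that $z\nu\le\ell\nu^{2/3}$. ∎

**Proof of Propositions 1 and 2(a).** Choose $a$ strictly between $\limsup\log k/\log n$ and the claimed exponent. Define a cutoff $\omega$ and an exponent $e$ in three cases.

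- (I) If $m=p$, let $\omega$ be a sufficiently small positive constant and $e=0$.
- (II) If $m<p$ in Proposition 1, let $\omega=\eta$ and $e=a/2$.
- (III) If $m<p$ in Proposition 2(a), let $\omega=\eta$ and $e=0$. Here we consider only points with $x_j\ge\varepsilon$ for all $j\in J$.

Put $\alpha_0=1$ and $\alpha_{i+1}=\frac23(\alpha_i-e)$, so that
$$\alpha_i=(2/3)^i(1+2e)-2e.$$
The choice of $a$ says precisely that $\alpha_{s-1}>a$ in (I), and $\alpha_{s-1}>3a/2$ in (II) and (III). Choose $\gamma$ so that the relevant inequality has slack greater than $11\gamma$.

We claim that, on $\Omega_n$, every rough node $A$ on the path of a regular point satisfies
$$\nu(A)\ge n^{\alpha_{s-1}-7\gamma}. \tag{14}$$
Proceed by induction along the path, assuming (14) for all proper ancestors of $A$. Call a relevant side *narrow* if its length is below $\omega$. Call a cut *idle* if it is along a narrow side or an irrelevant coordinate.

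*Idle cuts shrink the box by at most a constant factor.* In (I), a detecting cut is offered and admissible at every ancestor. An idle cut has population score $O(\omega)<\delta/2$, so it is never chosen.

In (II) and (III), every ancestor has $\nu^{2/3}n^{-2\gamma}\ge kn^{2\gamma/3}$. By Lemma 2, its cut is thin if it is idle, and the path then takes the larger daughter. By Lemma 5, the product of the side-length fractions retained at all idle cuts is at least $1/2$.

*Relevant sides that are not narrow have length at least $cn^{-e}$.* This is immediate in (I) and (II).

In (III), consider a cut of a side $[0,y_0]$ containing $x_j$. If the path takes the lower daughter, the side keeps this form and has length at least $\varepsilon$. If it takes the upper daughter, Lemma 6 and (14) bound the new length by $\ell\nu^{-1/3}<\eta$. The side is then narrow.

*The cost of making a side narrow.* Since $A$ is rough, it has $r\le s-1$ narrow sides. List them in the order in which they became narrow. Let $y_i$ be the length of the $i$th side immediately after that happened, and put $H_i=ny_1\cdots y_i$, with $H_0=n$.

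Just before the $i$th of these cuts, the side has some length $y\gtrsim n^{-e}$, and the node has size $\nu\lesssim H_{i-1}y$. Regularity shows that the path retains a fraction at least $c\nu^{-1/3}n^{-2\gamma}$ of that side. Therefore
$$H_i\gtrsim(H_{i-1}y)^{2/3}n^{-2\gamma}\gtrsim(H_{i-1}n^{-e})^{2/3}n^{-2\gamma}.$$
Induction on $i$ gives $H_i\gtrsim n^{\alpha_i-6\gamma}$.

One of the remaining relevant sides has length at least $c\varepsilon$. Also, $\alpha_{i+1}>0$ for $i<s-1$, which implies $\alpha_{i+1}\le\alpha_i-e$. Hence
$$\nu(A)\gtrsim H_r\,n^{-e(s-1-r)}\gtrsim n^{\alpha_{s-1}-6\gamma}.$$
The constants do not depend on the length of the path, so (14) follows.

*Conclusion.* The right side of (14) exceeds $2K_1k$. Thus the terminal node $A$ of the point $x$ under consideration is not rough. For this node,
$$M_A(t)-M_x(t)=\mathbb E\Big[\int_0^t\frac{G_X(u)}{G_A(u)}\,d(M_X-M_x)(u)\ \Big|\ X\in A\Big].$$
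The ratio $G_X/G_A$ is uniformly bounded and has uniformly bounded variation. Integration by parts gives $\|M_A-M_x\|_\infty\le K\varepsilon$, with $K$ independent of $\varepsilon$.

The estimation error is at most $\ell/\sqrt k$ by (5). The excluded points have probability at most $s\varepsilon+o(1)$, and the error there is bounded on $\Omega_n$. One tree therefore has risk at most $K\varepsilon+o(1)$. Averaging cannot increase this bound. Let $\varepsilon\downarrow0$. ∎

### A.5 Inconsistency

**Proof of Proposition 2(b).** Use Lemma 6 with $\varepsilon=1/2$. Call a relevant side *long* if it contains $[0,1/2]$. Put
$$\mathcal E=\{x:x_j>1/2\text{ for all }j\in J\}.$$

On the path of $x\in\mathcal E$, a side ceases to be long only when the path enters the upper daughter of a cut along it. After $s-1$ such steps, one long side remains, and Lemma 6 bounds the node size by
$$\nu_*=Kk+\ell\,n^{(2/3)^{s-1}}.$$
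If fewer such steps occur, the terminal node has a long side and satisfies the same bound.

Call a node a *seed* if it is the first on its path to have a long side and size at most $\nu_*$. Seeds are disjoint, and on $\Omega_n$ they cover $\mathcal E$. For each seed, let $j_*$ be its least long coordinate. Let $\mathcal F$ consist of the seeds and all their descendants whose $j_*$-side is still long.

Let $n_1$ count the members of $\mathcal F$ cut along $j_*$, and $n_2$ those cut along another coordinate. Let $n_3$ count those with no daughter in $\mathcal F$. A cut along $j_*$ leaves at most one daughter in $\mathcal F$, and any other cut leaves two. Thus
$$n_3=\#\{\text{seeds}\}+n_2.$$
We claim that
$$\mathbb E[n_3;\Omega_n]\gtrsim n/k. \tag{15}$$

If $m=p$, the hypothesis gives $\nu_*\lesssim k$. At least $cn/k$ seeds are then needed to cover $\mathcal E$.

If $m<p$, the hypothesis gives $\ell\nu_*^{2/3}\lesssim k$. By Lemma 6, every cut counted by $n_1$ has an upper daughter of size $O(k)$. These daughters, together with the terminal nodes in $\mathcal F$, cover $\mathcal E$. So $n_1+n_3\gtrsim n/k$ on $\Omega_n$.

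Whether a node is an internal member of $\mathcal F$ is determined before its covariates are drawn. Indeed, a node is internal exactly when it contains at least $2k$ distinct sampled systems with a failure. The coordinate $j_*$ is then omitted with probability at least $1/p$. Hence
$$\mathbb E n_2\ge\mathbb E(n_1+n_2)/p,$$
and $\mathbb En_1\le p\,\mathbb En_3$. Since $n_3\le n$, the event $\Omega_n^c$ is negligible, and (15) follows.

The $n_3$ boxes just counted are disjoint. On $\Omega_n$, each such box $A$ contains a terminal node $A'$ of size at least $k/3$. Comparing volumes, the $j_*$-side of $A'$ has length at least $k/(6\nu(A))$. Since $|\partial_{j_*}g|\ge c$,
$$\operatorname{Var}(g(X)\mid X\in A')\gtrsim(k/\nu(A))^2.$$
Using $\sum_A\nu(A)\le n$ and convexity, we obtain
$$\Gamma:=\sum_{A'\text{ terminal}}\mathbb P(X\in A')\operatorname{Var}(g(X)\mid X\in A')
\gtrsim\frac kn\sum_A\frac{k^2}{\nu(A)^2}\ge\Big(\frac{kn_3}{n}\Big)^3.$$
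By (15) and Jensen's inequality, $\mathbb E\Gamma\ge c$.

In this model, $M_A(\tau)=\big(\int_0^\tau v_0\big)\,\mathbb E[g(X)\mid X\in A]$. By (5), each tree $b$ therefore satisfies
$$\mathbb E\Big[\big(\mathrm{MCF}(\tau;X)-\widehat{\mathrm{MCF}}^{(b)}(\tau;X)\big)g(X)\Big]
=\Big(\int_0^\tau v_0\Big)\mathbb E\Gamma+o(1)\ge c.$$
The left side is linear in the estimator, so the forest satisfies the same inequality. Since $g$ is bounded, $\liminf\mathcal R_n>0$. ∎

### A.6 The Fleet Average and the Extensions

**Proof of Proposition 3.** Write each $X_j$ as its quantile function applied to a uniform variable. These uniform variables may be dependent. Boxes in $X$ pull back to boxes in them, so the lower bound on node sizes and (5) apply to any covariate law.

Independent censoring gives $M_A=\mathbb E[M_X\mid X\in A]$. Summing over terminal nodes,
$$\sum_A\mathbb P(X\in A)M_A=\mathbb E M_X.$$
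On $\Omega_n$, the fleet-average error of one tree is thus at most $\max_A\|\widehat M_A-M_A\|_\infty\le\ell/\sqrt k$. Take expectations and average over trees. ∎

**The extensions of Section 3.** After Poissonization, the $W$ workers hold independent samples of intensity $n/W$. Apply Lemma 1(ii) to each worker and average. This gives (5) for the merged estimate, with the same linear term. The local bootstraps are recovered by conditioning on an event of probability at least $cn^{-(W+1)/2}$. Apart from the crude bound used off $\Omega_n$, which remains valid, the node estimator enters the proofs only through (5).

For the second extension, a union bound over grid boxes shows that w.o.p. the last sampled failure in every node $A$ lies within $\ell/\nu(A)$ of $\tau$. Ending the integral there changes each score by at most $\ell\nu(A)^{-1/2}$. Every comparison of scores above already allows an error of this size.
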